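\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}

\title{Path-specific harm bounds: A short proof of efficient inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fraction negatively affected (FNA) is the share of a population that a
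treatment leaves worse off. Yan, Frauen, Schr\"oder and Feuerriegel bound its
direct and indirect versions in mediation analysis. Their main result gives
the efficient influence functions of the bounds and shows that cross-fitted
one-step estimators are asymptotically normal and efficient. We give a short,
self-contained proof of this result. It uses two elementary facts: (i)~a score
that takes its weights from one law and its regressions from another is
unbiased under both laws, and (ii)~nearly optimal thresholds have nearly the
same score. We differentiate no nuisance function and invoke no envelope
theorem. The margin exponent, the non-kink condition and the equicontinuity
condition of the original proof are not needed.
\end{abstract}

\section{Introduction}

A treatment that helps on average can still hurt some people, either directly
or through a mediator such as toxicity. Yan et al.~\cite{yan} measure the two
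kinds of harm by a \emph{direct} and an \emph{indirect} FNA. Neither is
identified, but each lies between two covariate-assisted Makarov bounds. Their
main result has two parts. Theorem~5.1 of \cite{yan} gives the efficient
influence functions (EIFs) of the bounds, and Theorem~5.3 of \cite{yan} gives
efficient estimators and confidence intervals.

\emph{Where is the difficulty?} Each bound averages a supremum, over a
continuum of thresholds, of a difference of nested regressions. When the law
of the data is perturbed, the regressions move and so does the best threshold.
A derivative at each fixed threshold is therefore not enough. One needs an
expansion that holds for all thresholds at once.

\textbf{Illustrative example.} Our method is easiest to see for
$\psi(P)=\E_P[\mu_P(X)]$, where $\mu_P(X)=\E_P[Y\mid A=1,X]$. Take the
propensity score $\pi_P$ from a law $P$, take the regression from a second law
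$Q$, and set
\[
G=\frac{A}{\pi_P(X)}\{Y-\mu_Q(X)\}+\mu_Q(X).
\]
Under $P$ the weight is correct, so $G$ has mean $\psi(P)$. Under $Q$ the
regression is correct, so $G$ has mean $\psi(Q)$. If $dQ=(1+\eps s)\,dP$, then
$\psi(Q)-\psi(P)=\eps\,\E_P[sG]$ \emph{exactly}, and letting $\eps\to0$
reveals the influence function.

\textbf{Our approach:} The same identity holds for the mediation score at
every covariate-dependent threshold, which gives the uniform expansion at
once. To pass to the supremum we use only that every sequence of thresholds
has a monotone subsequence. These two facts also control the bias and the
variance of the estimator.

\textbf{Contributions:} (1)~We derive the EIFs from two short lemmas
(Theorem~\ref{thm:eif}). (2)~We deduce efficient inference from the same two
lemmas, with a single remainder term (Theorem~\ref{thm:clt}). (3)~We replace
the margin condition of \cite{yan} by a weaker one. Both proofs are given in
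full in Appendices~\ref{app:eif} and~\ref{app:clt}. Appendix~\ref{app:compare}
checks our assumptions against those of \cite{yan}.

\section{Related Work}

$\bullet$\,\textbf{Makarov bounds.} The bounds and their extremal couplings
are classical \cite{makarov,frank}. Fan and Park~\cite{fan} add covariates,
and Zhang and Richardson~\cite{zhang} determine when the bounds are attained.
Kallus~\cite{kallus} gives inference for the total FNA with binary outcomes.
Melnychuk et al.~\cite{melnychuk} obtain EIFs for Makarov bounds by the chain
rule and an envelope theorem. Yan et al.~\cite{yan} also use an envelope
theorem, after differentiating the score in each nuisance function.
$\Rightarrow$ \emph{We keep the estimands and estimators of \cite{yan} and
replace the proof} (Table~\ref{tab:proofs}).

$\bullet$\,\textbf{Optimal values.} We view a bound as the value of the best
covariate-dependent rule, as in \cite{semenova,ji,fava}. The device of
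absorbing a positive part into one extra action appears in \cite{semenova},
where the margin condition confines the theory to finitely many actions. Our
Assumption~\ref{ass:unique} is the analogue for thresholds of the condition
that Luedtke and van der Laan~\cite{luedtke} give for two actions; see also
the uniqueness condition in \cite{fava}. Our comparison of optimal and nearly
optimal rules is Danskin's argument~\cite{danskin}. Park et
al.~\cite[Appendix~C.9.1]{park} use it for policy values, starting from an
assumed uniform expansion.
$\Rightarrow$ \emph{We prove both the uniform expansion and the stability of
the score, for a continuum of thresholds.}

$\bullet$\,\textbf{Robust scores.} The mediation score and its robustness are
due to Tchetgen Tchetgen and Shpitser~\cite{tchetgen}, and Lemma~\ref{lem:dr}
is a form of that property. Pairing a fixed weight with a perturbed regression
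goes back at least to Newey~\cite{newey}. Chen et al.~\cite{chen} deduce
pathwise differentiability from Neyman orthogonality under further conditions,
including a Hellinger--Lipschitz bound. Our handling of cross-fitting is the
standard one \cite{dml}.
$\Rightarrow$ \emph{We use robustness as an exact identity between two laws,
so orthogonality is never an intermediate step.}

\begin{table}[ht]
\centering\footnotesize
\caption{\textbf{Ingredients of the two proofs.}}\label{tab:proofs}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Yan et al.~\cite{yan}} & \textbf{This paper}\\
\midrule
Fixed threshold & derivatives in five nuisance directions & one exact identity\\
Supremum & envelope theorem, margin exponent & monotone subsequence\\
Positive part & non-kink condition, switch remainder & the threshold $-\infty$\\
Estimated threshold & three stability conditions & one regret condition\\
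Estimation error & three remainders & one remainder\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Research gap.} The tools above are known. We are not aware of an
earlier argument that combines them into an elementary and complete proof for
these bounds.

\section{Problem setup}

\textbf{Notation.} We observe i.i.d.\ copies of $O=(X,A,M,Y)\sim P$. The
treatment $A$ is binary, the outcome $Y$ is real, and the covariates $X$ and
mediator $M$ take values in standard Borel spaces. We write $Pf=\E f(O)$,
$\|\cdot\|$ for the $L_2(P)$ norm, and $\mathbb P_n$ for the sample mean. Let
$\pi_a(x)=\Pr(A=a\mid X=x)$, let $g_a(m\mid x)$ be the density of $M$ given
$A=a$ and $X=x$ with respect to a fixed measure $dm$, and put
\[
\mu_a(t,m,x)=\Pr(Y\le t\mid A=a,M=m,X=x),\quad
\eta_{a,b}(t,x)=\int\mu_a(t,m,x)\,g_b(m\mid x)\,dm .
\]
The model consists of all laws with $0<\pi_1<1$ and with $g_1>0$ wherever
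$g_0>0$. As in \cite{yan}, the true law also satisfies $c\le\pi_1\le1-c$ for
some $c>0$.

\textbf{Nested potential outcomes.} Under consistency and sequential
ignorability, $\eta_{a,b}(\cdot,x)$ is the distribution function (CDF) of
$Y(a,M(b))$ given $X=x$ \cite{imai}. Each FNA is $\Pr(U<V)$, where
\[
(U,V)=\begin{cases}
\bigl(Y(1,M(0)),\,Y(0,M(0))\bigr)&\text{for the direct FNA},\\
\bigl(Y(1,M(1)),\,Y(1,M(0))\bigr)&\text{for the indirect FNA}.
\end{cases}
\]
Thus $U$ and $V$ each come with a pair $(a,b)$. Call their conditional CDFs
$F_U$ and $F_V$, and let $\Delta_x(t)=F_U(t\mid x)-F_V(t\mid x)$.

\textbf{Objective.} We want efficient inference for the bounds
\[
\lo=\E\Bigl[\bigl(\sup_{t\in\R}\Delta_X(t)\bigr)_+\Bigr],\qquad
\up=1-\E\Bigl[\bigl(\sup_{t\in\R}\{-\Delta_X(t)\}\bigr)_+\Bigr].
\]
Exchanging $U$ and $V$ turns $\lo$ into $1-\up$, so it suffices to prove the
two theorems for $\lo$.

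\section{The bounds as values of threshold rules}

A \emph{rule} is a measurable function $\tau$ of $X$ with values in
$[-\infty,\infty)$. Its \emph{value} is $\Psi(\tau)=\E\,\Delta_X(\tau(X))$.
Since $\Delta_x(-\infty)=0$, the threshold $-\infty$ takes the place of the
positive part. For every law in the model,
\begin{equation}\label{eq:value}
\lo=\sup_\tau\Psi(\tau).
\end{equation}
Indeed, $\Psi(\tau)\le\lo$ is clear. Conversely, $\Delta_x$ is
right-continuous, so we may let $\tau(x)$ be the first element of a fixed
enumeration of $\mathbb Q\cup\{-\infty\}$ at which $\Delta_x$ is within
$\delta$ of its supremum.

We also record what the bounds say about harm.

\begin{proposition}[Sharp bounds]\label{prop:sharp}
We have $\lo\le\Pr(U<V)\le\up$. If $F_U$ and $F_V$ are continuous in $t$, then
$\lo$ and all values in $(\lo,\up)$ are attained by joint laws with these
conditional marginals. Hence neither bound can be improved given the
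marginals.
\end{proposition}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

\section{Estimation and inference}

\subsection{EIFs for the direct and indirect bounds}

\emph{Notation.} Fix a pair $(a,b)$ and a rule $\tau$, and let
$Y_\tau=\one\{Y\le\tau(X)\}$. The \emph{regressions} are
$\mu=\mu_a(\tau(X),M,X)$ and $\eta=\eta_{a,b}(\tau(X),X)$. The \emph{weights}
are
\[
w=\frac{\one\{A=a\}}{\pi_a(X)}\,\frac{g_b(M\mid X)}{g_a(M\mid X)},\qquad
v=\frac{\one\{A=b\}}{\pi_b(X)},
\]
in versions with $w<\infty$ and $v\le1/c$ everywhere. For bounded $h(M,X)$
they satisfy
\begin{equation}\label{eq:balance}
\E[wh\mid X]=\int h(m,X)\,g_b(m\mid X)\,dm=\E[vh\mid X].
\end{equation}
The score of the pair is
\[
S(w,v;\mu,\eta)=w(Y_\tau-\mu)+v(\mu-\eta)+\eta .
\]
Let $\Gamma^\tau$ be the score for $U$ minus the score for $V$. This is
$\Gamma_\Delta^{\tau(X)}(O)$ in the notation of \cite{yan}. We have
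$\E[\Gamma^\tau\mid X]=\Delta_X(\tau(X))$, and $\Gamma^\tau=0$ where
$\tau(X)=-\infty$. Also $|\Gamma^\tau|\le B$, where $B$ is the sum of $w+v+1$
over the two pairs. By \eqref{eq:balance}, $\E[B\mid X]=6$.

For a Borel set $H$, define $\Gamma^H$ and $\Delta_x(H)$ in the same way, with
the event $\{Y\in H\}$ in place of $\{Y\le t\}$ throughout. A \emph{half-line}
is a set $(-\infty,t]$, $(-\infty,t)$, $\emptyset$ or $\R$.

\begin{assumption}[One optimal score]\label{ass:unique}
There is a rule $\underline\tau$ such that, for almost every $x$, the point
$\underline\tau(x)$ maximises $\Delta_x$, and every half-line $H$ with
$\Delta_x(H)=\Delta_x(\underline\tau(x))$ has
$\Gamma^H=\Gamma^{\underline\tau}$ almost surely given $X=x$. The same holds
for $-\Delta_x$, with a rule $\overline\tau$.
\end{assumption}

The margin condition of \cite{yan} implies this assumption, with
$\underline\tau$ and $\overline\tau$ the unique maximisers
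(Appendix~\ref{app:compare}).

A \emph{linear path} with score $s$ is $dP_\eps=(1+\eps s)\,dP$, where $s$ is
bounded and $Ps=0$. A \emph{regular path} with score $s\in L_2(P)$, $Ps=0$, is
any path in the model whose densities satisfy
$(\sqrt{p_\eps}-\sqrt p)/\eps\to s\sqrt p/2$ in $L_2$. The scores of linear
paths are already dense among mean-zero functions in $L_2(P)$. So at most one
such function represents the derivative of a parameter, and it is the EIF.

\begin{theorem}[EIFs; Theorem~5.1 of \cite{yan}]\label{thm:eif}
Suppose Assumption~\ref{ass:unique} holds, and put
\[
\phi_{\lo}=\Gamma^{\underline\tau}-\lo,\qquad
\phi_{\up}=1+\Gamma^{\overline\tau}-\up .
\]
For $\theta\in\{\lo,\up\}$ we have $P\phi_\theta=0$, and
$\theta(P_\eps)=\theta(P)+\eps P[s\phi_\theta]+o(\eps)$
\begin{enumerate}[label=(\roman*)]
\item along every linear path, and
\item along every regular path, provided that $PB^2<\infty$.
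\end{enumerate}
Thus $\phi_\theta$ is the EIF whenever it is square integrable, which is
automatic in case (ii).
\end{theorem}
\begin{proof} See Appendix~\ref{app:eif}. \end{proof}

The formulas in \cite{yan} carry the factors $\one\{\sup_t\pm\Delta_X(t)>0\}$.
Under their margin condition these equal one almost surely, so the formulas
agree.

\subsection{Cross-fitted one-step estimators}

Split the sample into a fixed number of folds. For each fold, use only the
other folds to fit $\hat\pi_a$, $\hat g_a$, $\hat\mu_a\in[0,1]$,
$\hat\eta_{a,b}=\int\hat\mu_a\hat g_b\,dm$ and a rule $\hat\tau$. Let
$\hat\Gamma^{\hat\tau}$ be the score built from these fits. The estimators are
\[
\hat{\lo}=\mathbb P_n\hat\Gamma^{\hat\tau},\qquad
\hat{\up}=1+\mathbb P_n\hat\Gamma^{\hat\tau},
\]
where each bound has its own rule and each observation uses the fits for its
fold. The squared standard error $\widehat{\mathrm{se}}^2$ is the empirical
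variance of the summands divided by $n$.

The estimator of $\lo$ in \cite{yan} is a special case. There $\hat t(x)$
maximises a second-stage estimate $\hat\Delta_x$ over a grid, and we set
$\hat\tau(x)=\hat t(x)$ if $\hat\Delta_x(\hat t(x))>0$ and
$\hat\tau(x)=-\infty$ otherwise. For $\up$, use $-\hat\Delta_x$.

\begin{assumption}[Rates]\label{ass:rates}
We have $PB^2<\infty$ and $P\phi_\theta^2>0$. For each bound, fold and pair,
with the fits held fixed and the regressions evaluated at $\hat\tau(X)$:
\begin{enumerate}[label=(\alph*)]
\item \emph{Consistency:} $\|\hat\Gamma^{\hat\tau}-\Gamma^{\hat\tau}\|=o_p(1)$.
\item \emph{Products:}
$(\|\hat w-w\|+\|\hat v-v\|)\,\|\hat\mu-\mu\|+\|\hat v-v\|\,\|\hat\eta-\eta\|
=o_p(n^{-1/2})$.
\item \emph{Regret:} $\lo-\Psi(\hat\tau)=o_p(n^{-1/2})$ for the lower bound,
and $1+\Psi(\hat\tau)-\up=o_p(n^{-1/2})$ for the upper bound.
\end{enumerate}
\end{assumption}

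Appendix~\ref{app:compare} derives these conditions from those of \cite{yan}.

\begin{theorem}[Efficient inference; Theorem~5.3 of \cite{yan}]\label{thm:clt}
Under Assumptions~\ref{ass:unique} and~\ref{ass:rates}, for
$\theta\in\{\lo,\up\}$,
\[
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_\theta(O_i)+o_p(1),
\qquad
\frac{\hat\theta-\theta}{\widehat{\mathrm{se}}(\hat\theta)}
\xrightarrow{\,d\,}\mathcal N(0,1),
\]
and $\hat\theta$ is regular and asymptotically efficient. With
$z=z_{1-\alpha/2}$, the interval
$[\hat\theta\pm z\,\widehat{\mathrm{se}}(\hat\theta)]\cap[0,1]$ covers
$\theta$ with probability tending to $1-\alpha$. The set
\[
\bigl[\hat{\lo}-z\,\widehat{\mathrm{se}}(\hat{\lo}),\
\hat{\up}+z\,\widehat{\mathrm{se}}(\hat{\up})\bigr]\cap[0,1]
\]
contains $[\lo,\up]$, and hence the FNA, with probability at least
$1-\alpha-o(1)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:clt}. \end{proof}

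\section{Discussion}

$\bullet$\,\textbf{Conclusion:} Both theorems rest on the robustness of the
score and on the fact that half-lines are nested.
$\bullet$\,\textbf{Practical implications:} Suppose that in some covariate
stratum $\Delta_x$ is continuous and negative on all of $\R$, as for a
beneficial shift of a Gaussian outcome. The non-kink condition of \cite{yan}
then fails. Assumption~\ref{ass:unique} allows such a stratum, because the
only half-lines maximising $\Delta_x$ are $\emptyset$ and $\R$, and both have
score zero.
$\bullet$\,\textbf{Scope:} Three statements of \cite{yan} are false if read
without qualification. For outcomes with atoms, left limits must count as
candidate maximisers, in line with the convention in Section~4.2 of \cite{yan}
(Example~\ref{ex:atom}). Differentiability along \emph{all} regular paths
needs a condition on the weights (Example~\ref{ex:moment}). Finally, the upper
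bound is a supremum that need not be attained (Appendix~\ref{app:sharp}). As
in \cite{yan}, the rate for the regret is an assumption on the learner.

\begin{thebibliography}{99}\small
\bibitem{yan} R.~Yan, D.~Frauen, M.~Schr\"oder and S.~Feuerriegel.
Path-specific harm decomposition: A partial identification framework.
arXiv:2609.29938, 2026.
\bibitem{makarov} G.~D. Makarov. Estimates for the distribution function of a
sum of two random variables when the marginal distributions are fixed.
\emph{Theory Probab. Appl.} 26, 1982.
\bibitem{frank} M.~J. Frank, R.~B. Nelsen and B.~Schweizer. Best-possible
bounds for the distribution of a sum---a problem of Kolmogorov.
\emph{Probab. Theory Related Fields} 74, 1987.
\bibitem{fan} Y.~Fan and S.~S. Park. Sharp bounds on the distribution of
treatment effects and their statistical inference. \emph{Econometric Theory}
26, 2010.
\bibitem{zhang} Z.~Zhang and T.~S. Richardson. Bounds on the distribution of a
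sum of two random variables: Revisiting a problem of Kolmogorov with
application to individual treatment effects. arXiv:2405.08806.
\bibitem{kallus} N.~Kallus. What's the harm? Sharp bounds on the fraction
negatively affected by treatment. \emph{NeurIPS}, 2022.
\bibitem{melnychuk} V.~Melnychuk, S.~Feuerriegel and M.~van der Schaar.
Quantifying aleatoric uncertainty of the treatment effect: A novel orthogonal
learner. arXiv:2411.03387.
\bibitem{semenova} V.~Semenova. Aggregated intersection bounds and aggregated
minimax values. arXiv:2303.00982, version of June 2024.
\bibitem{ji} W.~Ji, L.~Lei and A.~Spector. Model-agnostic covariate-assisted
inference on partially identified causal effects. arXiv:2310.08115.
\bibitem{fava} B.~Fava. Predicting the distribution of treatment effects: A
covariate-adjustment approach. arXiv:2407.14635.
\bibitem{luedtke} A.~R. Luedtke and M.~J. van der Laan. Statistical inference
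for the mean outcome under a possibly non-unique optimal treatment strategy.
\emph{Ann. Statist.} 44, 2016.
\bibitem{danskin} J.~M. Danskin. The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.} 14, 1966.
\bibitem{park} S.~Park, W.~Lu and S.~Yang. Sharp sensitivity bounds and
maximin policy learning under violations of principal ignorability.
arXiv:2611.33585, 2026.
\bibitem{tchetgen} E.~J. Tchetgen Tchetgen and I.~Shpitser. Semiparametric
theory for causal mediation analysis: Efficiency bounds, multiple robustness
and sensitivity analysis. \emph{Ann. Statist.} 40, 2012.
\bibitem{newey} W.~K. Newey. The asymptotic variance of semiparametric
estimators. \emph{Econometrica} 62, 1994.
\bibitem{chen} Y.~Chen, E.~H. Kennedy and S.~Balakrishnan. On the equivalence
between Neyman orthogonality and pathwise differentiability.
arXiv:2603.15817, 2026.
\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo,
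C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for
treatment and structural parameters. \emph{Econom. J.} 21, 2018.
\bibitem{imai} K.~Imai, L.~Keele and T.~Yamamoto. Identification, inference
and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.}
25, 2010.
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\end{thebibliography}

\appendix

\section{Sharpness of the Bounds}\label{app:sharp}

We use the classical shift coupling \cite{frank}. It is explicit, so no
measurable selection is needed.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take expectations in $\one\{U\le\tau(X)\}-\one\{V\le\tau(X)\}\le\one\{U<V\}$
and use \eqref{eq:value} to get $\lo\le\Pr(U<V)$. By symmetry,
$1-\up\le\Pr(V<U)\le1-\Pr(U<V)$.

Let $Q_U,Q_V$ be the quantile functions given $X$, let $W$ be uniform on
$(0,1)$ and independent of $X$, and let $\oplus$ be addition modulo one. Put
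$\ell=\sup_t\Delta_X(t)$ and $u=\sup_t\{-\Delta_X(t)\}$. From
$F_V\ge F_U-\ell$ we get $Q_V(r)\le Q_U(r+\ell)$ for $0<r<1-\ell$. So the
coupling $(Q_U(W\oplus\ell),Q_V(W))$ has $\Pr(U<V)\le\E\ell=\lo$. Likewise
$Q_U(r)\le Q_V(r+u)<Q_V(r+u+\delta)$ for $\delta>0$ and $0<r<1-u-\delta$,
where the strict inequality uses the continuity of $F_V$. So the coupling
$(Q_U(W),Q_V(W\oplus(u+\delta)))$ has $\Pr(U<V)\ge\up-\delta$. Mixtures of the
two couplings give all values in between.
\end{proof}

The endpoint $\up$ can fail to be attained, as explained in \cite{zhang}. If
$F_U=F_V$, then $\up=1$, but $U<V$ almost surely would force
$\E\arctan U<\E\arctan V$.

\section{Efficient Influence Functions}\label{app:eif}

Write $\Gamma^*=\Gamma^{\underline\tau}$, so that
$P\Gamma^*=\Psi(\underline\tau)=\lo$. The first lemma holds for every law in
the model.

\begin{lemma}[Robustness]\label{lem:dr}
Fix a pair $(a,b)$ and a rule. Let $\bar w(A,M,X)$ and $\bar v(A,X)$ be
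integrable, with $\bar w=0$ when $A\ne a$ and $\bar v=0$ when $A\ne b$. Let
$\bar\mu(M,X)$ and $\bar\eta(X)$ be bounded. Then
\[
PS(\bar w,\bar v;\bar\mu,\bar\eta)-P\eta
=P\bigl[(\bar w-w)(\mu-\bar\mu)
+(\bar v-v)\{(\bar\mu-\mu)-(\bar\eta-\eta)\}\bigr].
\]
In particular, the score has mean $P\eta$ if both weights or both regressions
are correct.
\end{lemma}
\begin{proof}
Conditioning on $(A,M,X)$ gives $P[\bar w(Y_\tau-\mu)]=0$, and conditioning on
$(A,X)$ gives $P[\bar v(\mu-\eta)]=0$. So the left side equals
\[
P\bigl[\bar w(\mu-\bar\mu)+\bar v\{(\bar\mu-\mu)-(\bar\eta-\eta)\}
+(\bar\eta-\eta)\bigr].
\]
By \eqref{eq:balance}, this expression is zero at $(\bar w,\bar v)=(w,v)$.
Subtract that case.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Under Assumption~\ref{ass:unique}, if $\Psi(\tau_j)\to\lo$, then
$P|\Gamma^{\tau_j}-\Gamma^*|\to0$.
\end{lemma}
\begin{proof}
It suffices to show that every subsequence has a further subsequence along
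which the claim holds. The nonnegative functions
$\Delta_x(\underline\tau(x))-\Delta_x(\tau_j(x))$ tend to zero in mean, so we
may assume that they tend to zero for almost every $x$.

Fix such an $x$. Every subsequence of $\tau_j(x)$ has a monotone subsequence,
along which the sets $(-\infty,\tau_j(x)]$ increase or decrease to a half-line
$H$. By continuity of measures, $\Delta_x(H)=\Delta_x(\underline\tau(x))$ and
$\Gamma^{\tau_j}\to\Gamma^H$ pointwise on $\{X=x\}$. By
Assumption~\ref{ass:unique}, $\Gamma^H=\Gamma^*$ almost surely given $X=x$.
Dominated convergence, with bound $2B$, gives
$\E[\,|\Gamma^{\tau_j}-\Gamma^*|\mid X=x]\to0$ along the monotone subsequence,
and therefore along the whole sequence. These conditional means are at most
$12$, so we may integrate over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eif}(i)}

A subscript $\eps$ on $\mu$, $\eta$, $\Psi$ or $\E$ refers to the law
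$P_\eps$.

\textbf{Step 1: One score for two laws.} Fix a pair and a rule, and let
$G=S(w,v;\mu_\eps,\eta_\eps)$. Its weights are correct under $P$ and its
regressions are correct under $P_\eps$. Applying Lemma~\ref{lem:dr} under each
law gives
\[
P_\eps\eta_\eps-P\eta=(P_\eps-P)G=\eps P[sG].
\]
A linear path multiplies each conditional law by a factor that is uniformly
$1+O(\eps)$. Hence $\mu_\eps-\mu$ and $\eta_\eps-\eta$ are uniformly
$O(\eps)$, and $|G-S(w,v;\mu,\eta)|\le B\cdot O(|\eps|)$. Subtracting the
identities for the two pairs yields
\begin{equation}\label{eq:uniform}
\Psi_\eps(\tau)=\Psi(\tau)+\eps L(\tau)+o(\eps)\quad\text{uniformly in }\tau,
\qquad\text{where } L(\tau)=P[s\Gamma^\tau].
\end{equation}

\textbf{Step 2: The supremum.} Note that $|L(\tau)|\le P[|s|B]<\infty$. Choose
a rule $\tau_\eps$ at which $\Psi+\eps L$ is within $\eps^2$ of its supremum.
Then
\[
\lo+\eps L(\underline\tau)-\eps^2
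\ \le\ \Psi(\tau_\eps)+\eps L(\tau_\eps)
\ \le\ \lo+\eps L(\tau_\eps).
\]
By \eqref{eq:value} and \eqref{eq:uniform}, the middle term is
$\lo(P_\eps)+o(\eps)$. The first inequality forces $\Psi(\tau_\eps)\to\lo$. So
$L(\tau_\eps)\to L(\underline\tau)$, by Lemma~\ref{lem:stable} and dominated
convergence with bound $|s|B$. Both outer terms are therefore
$\lo+\eps L(\underline\tau)+o(\eps)$. Finally,
$L(\underline\tau)=P[s\phi_{\lo}]$ because $Ps=0$. \qed

\subsection{Proof of Theorem~\ref{thm:eif}(ii)}

Here $P[|s|B]\le\|s\|\|B\|<\infty$, so Step~2 is unchanged and we only need
\eqref{eq:uniform}. To obtain uniformity, let the rule depend on $\eps$ in an
arbitrary way. Cap the first weight by putting
$G=S(\min\{w,1/|\eps|\},v;\mu_\eps,\eta_\eps)$. Lemma~\ref{lem:dr} still gives
$P_\eps G=P_\eps\eta_\eps$, and it gives
\[
|PG-P\eta|\le P[w\one\{w>1/|\eps|\}]\le|\eps|\,P[w^2\one\{w>1/|\eps|\}]=o(\eps).
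\]

Let $h_\eps=(\sqrt{p_\eps}-\sqrt p)/\eps$ and $h=s\sqrt p/2$, so that
$(p_\eps-p)/\eps=sp+2\sqrt p\,(h_\eps-h)+\eps h_\eps^2$. For $|\eps|\le1$ we
have $|G|\le B$ and $|\eps G|\le C:=2+1/c$. Hence
\[
\Bigl|\frac{(P_\eps-P)G}{\eps}-P[sG]\Bigr|
\le2\|B\|\Bigl(\int(h_\eps-h)^2\Bigr)^{1/2}
+\int\min\{|\eps|B,C\}\,h_\eps^2\ \longrightarrow\ 0 .
\]
The last integral tends to zero because $h_\eps^2\to h^2$ in $L_1$, while the
other factor is bounded and tends to zero pointwise.

It remains to show that $G-S(w,v;\mu,\eta)\to0$ in $P$-probability, since
dominated convergence with bound $2|s|B$ then gives \eqref{eq:uniform}. For a
function $f(O)\in[0,1]$ and a subvector $Z$ of $O$, let
$f_\eps=\E_\eps[f\mid Z]\in[0,1]$, $f_0=\E[f\mid Z]$ and
$\sigma=\operatorname{sign}(f_\eps-f_0)$. Then, uniformly in $f$,
\[
P|f_\eps-f_0|=P[\sigma(f_\eps-f)]=(P-P_\eps)[\sigma(f_\eps-f)]
\le\int|p_\eps-p|\to0 .
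\]
First take $f=Y_\tau$ and $Z=(A,M,X)$. This shows that $\mu_\eps-\mu\to0$ in
probability on $\{A=a\}$. By \eqref{eq:balance} and dominated convergence,
$P[v|\mu_\eps-\mu|]=P[w|\mu_\eps-\mu|]\to0$. Next take $f=\mu_\eps$ and
$Z=(A,X)$. On $\{A=b\}$ we have $f_\eps=\eta_\eps$ and
$f_0-\eta=\E[\mu_\eps-\mu\mid Z]$, so
\[
P|\eta_\eps-\eta|=P[v|\eta_\eps-\eta|]
\le c^{-1}P|f_\eps-f_0|+P[v|\mu_\eps-\mu|]\to0 .
\]
Since the capped weight tends to $w$ pointwise, the claim follows. \qed

\section{Asymptotic Normality and Efficiency}\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix a fold $\mathcal I$ and put $D=\hat\Gamma^{\hat\tau}-\Gamma^*$. Its mean is
\[
PD=\{P\hat\Gamma^{\hat\tau}-\Psi(\hat\tau)\}-\{\lo-\Psi(\hat\tau)\}
=o_p(n^{-1/2}).
\]
Here the first term is bounded by Lemma~\ref{lem:dr}, the Cauchy--Schwarz
inequality and (b), and the second by (c). By Lemma~\ref{lem:stable} and
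dominated convergence with bound $4B^2$, we have $\|\Gamma^\tau-\Gamma^*\|\to0$
whenever $\Psi(\tau)\to\lo$. So (a) and (c) give $\|D\|=o_p(1)$.

Given the other folds, $D$ is a fixed function. Hence both
\[
\Bigl(\frac1{\sqrt n}\sum_{i\in\mathcal I}\{D(O_i)-PD\}\Bigr)^2
\qquad\text{and}\qquad
\frac1n\sum_{i\in\mathcal I}D(O_i)^2
\]
have conditional mean at most $\|D\|^2$, and both are $o_p(1)$ by Markov's
inequality. Now sum over the folds. The first quantity and the bound on $PD$
give $\hat{\lo}=\mathbb P_n\Gamma^*+o_p(n^{-1/2})$, which is the stated
expansion. The second quantity and the triangle inequality show that the
empirical standard deviations of $\hat\Gamma^{\hat\tau}$ and $\Gamma^*$ differ
by $o_p(1)$. Thus $n\,\widehat{\mathrm{se}}^2\to P\phi_{\lo}^2>0$ in
probability.

The normal limit and the Wald interval follow from the central limit theorem
and Slutsky's lemma. Each end of the conservative set fails with probability
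$\alpha/2+o(1)$, and the FNA lies in $[\lo,\up]$ by
Proposition~\ref{prop:sharp}. For efficiency we use the textbook criterion
\cite[Lemma~25.23]{vdv}: if a parameter $\theta$ is pathwise differentiable
with EIF $\phi$, then an estimator is regular with the optimal limit law
$\mathcal N(0,P\phi^2)$ if and only if it equals
$\theta+\mathbb P_n\phi+o_p(n^{-1/2})$. By Theorem~\ref{thm:eif} and the
expansion just proved, this criterion is met.
\end{proof}

\section{Comparison of Assumptions}\label{app:compare}

This appendix is not used in the proofs above. It shows that they cover the
theorems of \cite{yan}.

\textbf{The margin condition.} Assumption~E.3 of \cite{yan} requires that, for
almost every $x$, each of $\pm\Delta_x$ has a nonzero supremum and a unique
maximiser, with a polynomial margin near the maximiser. That paper works with
continuous conditional CDFs and refers to left limits otherwise (its
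Section~4.2 and Appendix~D).

Suppose the CDFs are continuous, and let $t_x$ be the maximiser. The supremum
is positive, so neither $\emptyset$ nor $\R$ is optimal. By continuity and
uniqueness, the optimal half-lines are $(-\infty,t_x]$ and $(-\infty,t_x)$.
Their scores differ by $\Gamma^N$, where $N=\{t_x\}$. For each pair, the score
of $N$ is a signed sum of the nonnegative terms $w\one\{Y\in N\}$, $w\mu(N)$,
$v\mu(N)$, $v\eta(N)$ and $\eta(N)$. By \eqref{eq:balance}, each term has
conditional mean $\eta(N)=0$ given $X=x$. So $\Gamma^N=0$ almost surely, and
Assumption~\ref{ass:unique} holds. The same argument applies when there are
atoms, with left limits at the atoms counted as candidates in the uniqueness
requirement. The polynomial margin is never used.

\textbf{The nuisance conditions.} Assumption~5.2 of \cite{yan} imposes the
customary overlap, consistency and product-rate conditions without listing
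them. In their customary form, the true and fitted $\pi_a$ and $g_a$ are
bounded and bounded away from zero, so $B$ is bounded. The $L_2$ errors
$e_\pi,e_g,e_\mu$, the last taken at the selected threshold, are $o_p(1)$, and
their pairwise products are $o_p(n^{-1/2})$. Then
\[
\|\hat v-v\|\lesssim e_\pi,\qquad
\|\hat w-w\|\lesssim e_\pi+e_g,\qquad
\|\hat\eta-\eta\|\lesssim e_\mu+e_g,
\]
where the last bound follows from
$|\hat\eta-\eta|\le\E[\,|\hat\mu-\mu|+|\hat g_b/g_b-1|\mid A=b,X]$. These
bounds give (a) and (b).

That assumption also asks outright for finite, nonzero variance and for $L_2$
consistency of the estimated influence functions. If these are granted,
$\|D\|=o_p(1)$ follows from the bound on $PD$ alone. Appendix~\ref{app:clt}
then holds even without $PB^2<\infty$, with efficiency relative to linear
paths.

\textbf{The maximiser conditions.} Let $I=\one\{\hat\Delta_X(\hat t(X))>0\}$.
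The regret of the rule used in \cite{yan} is
\[
\lo-\Psi(\hat\tau)
=\E\bigl[\Delta_X(\underline\tau(X))-\Delta_X(\hat t(X))\bigr]
+P\bigl[(1-I)\,\Gamma^{\hat t}\,\bigr].
\]
Conditions (A) and (B) of Assumption~F.1 in \cite{yan} make the first and
second terms $o_p(n^{-1/2})$, respectively. This gives (c). Their
equicontinuity condition (C) is not needed.

The two examples below concern the direct FNA, with no covariates and
$\pi_1=1/2$.

\begin{example}[Left limits must be counted]\label{ex:atom}
Let $M$ be constant. Let $Y$ be uniform on $[0,1]\cup[2,3]\cup[5,6]$ given
$A=1$, and have law $\frac13\delta_1+\frac23\mathrm{Unif}[3,5]$ given $A=0$.
Over real $t$, the function $\Delta$ has the unique maximum $\Delta(3)=1/3$
and the unique minimum $\Delta(5)=-1/3$, both with linear margins. But also
$\Delta(1-)=1/3$. Along the linear path with
$s=A(\one\{Y\in[0,1]\}-\one\{Y\in[2,3]\})$ we get $\lo(P_\eps)=(1+\eps_+)/3$,
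which is not differentiable at zero.
\end{example}

\begin{example}[Regular paths need a condition on the weights]\label{ex:moment}
Let $g_0(j)=2^{-j-1}$ and $g_1(j)=7\cdot8^{-j-1}$ for $j=0,1,\dots$. Given
$M=0$, let $Y$ be uniform on $[0,1]\cup[3,4]$ if $A=1$ and on $[1,3]$ if
$A=0$. Given $M\ge1$, let $Y$ be uniform on $[5,6]$. The margin condition
holds, and $\phi_{\lo}$ and $\phi_{\up}$ are bounded. Define $P_\eps$ by
subtracting $7$ from $Y$ on the event $\{A=1,M\ge J\}$, where
$J=\lceil\frac34\log_2(1/|\eps|)\rceil$. This event has probability
$8^{-J}/2=o(\eps^2)$, so the path is regular with score zero. Yet
$\lo(P_\eps)-\lo=2^{-J}\ge|\eps|^{3/4}/2$. So the proviso in
Theorem~\ref{thm:eif}(ii) cannot simply be dropped.
\end{example}

\end{document}
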